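# On the Welfare Cost of Short Planning Horizons in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

We study one-good growth with concave utility, possibly non-concave production, arbitrary shocks, and tastes and technology that change over time. At every date the planner solves the problem that ends $N$ periods later with zero terminal stock, and makes the smallest optimal investment. We ask which sequences can arise as the welfare loss, regarded as a function of $N$. With bounded utilities, the long-run average loss (taken as a lower limit) is nonincreasing in $N$, and its sum over all $N$ is at most the average value of capital. Conversely, every positive, nonincreasing, summable sequence arises in a deterministic, time-invariant economy in which this bound is an equality. The same kind of bound holds, and is sharp, for the best possible use of $N$ periods of foresight.

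## 1. Introduction

This paper determines how the cost of planning with a finite horizon can depend on the length of the horizon, in the growth model of Mitra and Nyarko (1991). Those authors construct the optimal policy $g_t^T$ for date $t$ and terminal date $T$. They show that investment rises with $T$, and obtain an optimal process by letting $T$ tend to infinity. Suppose that the limit is never taken, and that the policy $g_t^{t+N}$ is used at every date $t$. The resulting *rolling process* loses some welfare. What can this loss look like as a function of $N$?

Let utilities be bounded, and let $\ell(N)$ be the lower limit of the average loss per period. Let $K$ be the long-run average value, in utility, of the capital held on the limit process. We prove that

$$\ell(0)\ge \ell(1)\ge \ell(2)\ge\cdots\qquad\text{and}\qquad \sum_{N=0}^\infty \ell(N)\le K. \tag{1.1}$$

In particular, $\ell(N)=o(1/N)$ when $K$ is finite. No discounting, stationarity, mixing or concavity of production is required. For strictly positive sequences and finite $K$, (1.1) is the complete list of restrictions, even among deterministic, time-invariant economies. We also prove the analogue of (1.1) for total losses under the existence condition of Mitra and Nyarko. Finally, we show that no other way of using $N$ periods of foresight admits a better general bound.

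Rolling plans have been studied in economics by Goldman (1968), Easley and Spulber (1981), and Bala, Majumdar, and Mitra (1991), among others, mainly for their limiting behavior and optimality properties. Hernández-Lerma and Lasserre (1990) and Alden and Smith (1992) give error bounds that rest on discounting or on ergodicity coefficients. Grüne (2013) relies instead on a turnpike property.

Neither half of (1.1) holds in general control problems. A longer horizon can do worse (Baker, 1977; for a recent example, Sengupta, 2026, Theorem B.6), and the loss need not vanish as the horizon grows (Müller and Grüne, 2016). Both failures occur in the present model once utility is allowed to be non-concave.

The closest result known to us is that of Lin, Liu, Wierman, and Andrew (2012). For a deterministic, convex, one-dimensional capacity problem with linear switching costs, they show that rolling planning costs at most $1+O(1/N)$ times the optimum. They also compare it with planning in fixed blocks. Our bound allows uncertainty and non-convexity. It also controls the sum of the losses over all horizons, which an estimate of order $1/N$ cannot do.

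The proofs combine two familiar tools. One is the evaluation of a policy through differences of successive value functions, as in Odoni (1969) and Grüne (2013). The other is complementarity between the stock and the horizon (Topkis, 1978; Mitra and Nyarko, 1991; Amir, 1996). Complementarity splits the value of capital into nonnegative parts, one for each future date. The new step is to charge the loss from horizon $N$ to the part belonging to the date exactly $N$ periods ahead, so that no part is charged twice.

Section 2 sets out the model. Section 3 ranks rolling processes, and Section 4 states the bound on the sum of the losses and its converses. The proofs are collected in Section 5. Section 6 is an appendix containing a monotonicity lemma and an example.

## 2. The Model

### a) Environment, Technology, and Preferences

The shock $r_t$ at date $t=0,1,\dots$ lies in a compact metric space $\Omega_t$. The history $h_t=(r_0,\dots,r_t)$ generates the sigma field $F_t$. The law of the shocks is arbitrary, and we fix regular conditional distributions of $r_{t+1}$ given $h_t$. The initial stock $y_0\ge0$ and the history $h_0$ are given, and $E$ denotes expectation given $h_0$. For every $t$ we assume:

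(T) $f_t:\mathbb R_+\times\Omega_{t+1}\to\mathbb R_+$ is continuous, and nondecreasing in its first argument.

(U) $u_t:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave.

These data constitute an *economy*. An investment process $x=\{x_t\}$ is *feasible* if each $x_t$ is $F_t$-measurable and

$$0\le x_t\le y_t,\qquad y_{t+1}=f_t(x_t,r_{t+1}). \tag{2.1}$$

Consumption is $c_t=y_t-x_t$, and we put $U_n(x)=\sum_{t=0}^nEu_t(c_t)$. The *pure accumulation process* is given by $k_0=y_0$ and $k_{t+1}=f_t(k_t,r_{t+1})$. Every feasible process has $y_t\le k_t$.

### b) Finite-Horizon Policies

Set $W_{T+1}^T=0$ and, for $t\le T$,

$$W_t^T(y,h_t)=\max_{0\le x\le y}\Big\{u_t(y-x)+E\big[W_{t+1}^T(f_t(x,r_{t+1}),h_{t+1})\mid h_t\big]\Big\}. \tag{2.2}$$

Let $g_t^T(y,h_t)$ be the smallest maximizer. We usually suppress $h_t$.

We take the following facts from Mitra and Nyarko (1991, Lemma 3.1 and its proof, Theorem 3.1, and Corollary 3.3), with terminal stock zero. The maximum in (2.2) is attained, $W_t^T$ is continuous in $y$, and the policies generate measurable processes. The process $x^T$ generated by $g_0^T,\dots,g_T^T$ maximizes $U_T$, with value $W_0^T(y_0)$. As $T\to\infty$, $x_t^T$ and $y_t^T$ increase to limits $\tilde x_t$ and $\tilde y_t$, which form the *limit process*.

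### c) Rolling Processes and Their Losses

A *schedule* is a sequence of integers $\tau_t\ge t$, where $\tau_t$ is the last date considered by the planner of date $t$. Its *rolling process* $x[\tau]$ is defined by

$$x_t[\tau]=g_t^{\tau_t}(y_t[\tau]).$$

For the schedule $\tau_t=t+N$ we write $x[N]$. Thus $x[0]$ never invests.

We use two measures of loss. For the first, let

$$A_n(x)=\sum_{t=0}^nE[u_t(k_t)-u_t(c_t)],\qquad A(x)=\lim_{n\to\infty}A_n(x)\in[0,\infty],$$

and let $\alpha$ be the infimum of $A$ over the feasible processes.

**Condition E:** $\alpha<\infty$.

Under this condition, Mitra and Nyarko (1991, Theorem 4.1 and its proof) show that the limit process attains $\alpha$ and is optimal. We then define the *total loss*

$$L(\tau)=A(x[\tau])-\alpha\in[0,\infty],$$

and write $L(N)$ when $\tau_t=t+N$. If $\sum_tEu_t(k_t)$ is finite, this is the ordinary difference between optimal and realized expected utility.

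The second measure is suited to undiscounted models, where Condition E typically fails.

**Condition B:** $\bar u=\sup_tEu_t(k_t)<\infty$.

Under Condition B we put $\rho_n(N)=W_0^n(y_0)-U_n(x[N])\ge0$, and define the *lower and upper average losses*

$$\ell(N)=\liminf_{n\to\infty}\frac{\rho_n(N)}n,\qquad \bar\ell(N)=\limsup_{n\to\infty}\frac{\rho_n(N)}n .$$

## 3. The Ranking of Rolling Processes

A planner who looks further ahead invests more, but his successors need not carry out his plan. Our first result shows that the extra investment is nevertheless worthwhile, provided that terminal dates never move backward.

**Theorem 3.1 (Investing Less Does Not Help):** *Let $\tau$ be a nondecreasing schedule, and let $x$ be a feasible process with $x_t\le x_t[\tau]$ almost surely for all $t$. Then, for every $n$,*

$$U_{\tau_n}(x)\le U_n(x[\tau])+\sum_{t=n+1}^{\tau_n}Eu_t(k_t). \tag{3.1}$$

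*Consequently, $A(x[\tau])\le A(x)$.*

**Corollary 3.1 (Monotonicity of Losses):** *Under Condition E, $L(N)$ is nonincreasing in $N$. Under Condition B, so are $\ell(N)$ and $\bar\ell(N)$.*

When every planner looks at least one period ahead, we can say exactly which changes of schedule are safe.

**Theorem 3.2 (Comparison of Schedules):** *Let $\sigma\ne\tau$ be schedules with $\sigma_t>t$ and $\tau_t>t$ for all $t$, and let $t_0$ be the first date at which they differ. Then $L(\tau)\le L(\sigma)$ in every economy satisfying Condition E if and only if*

*(i) $\sigma_t\le\tau_t$ for all $t$, and*

*(ii) $\tau_t\le\tau_{t+1}$ for all $t\ge t_0$.*

## 4. The Sum of the Losses

For $m\ge0$ and $t\ge1$, define

$$\kappa_t(m)=\lim_{T\to\infty}E\big[W_t^T(\tilde y_t)-W_t^T(y_t[m])\big],\qquad K(m)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\kappa_t(m). \tag{4.1}$$

The first limit exists in $[0,\infty]$, by (5.2) below. Since $y_t[0]=f_{t-1}(0,r_t)$, the number $\kappa_t(0)$ is the value of the capital that the limit process carries into date $t$. The constant in (1.1) is $K(0)$.

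If nothing can be produced from zero input, $K(0)$ is typically infinite. This is why we allow $m>0$, which counts only the capital in excess of that held on $x[m]$.

Suppose that the world ends at date $n+N$, that plans roll until date $n$, and that the last plan is then completed. The loss is

$$R_n(N)=W_0^{n+N}(y_0)-U_n(x[N])-EW_{n+1}^{n+N}(y_{n+1}[N])\ge0. \tag{4.2}$$

**Theorem 4.1 (Sum of the Losses):** *In every economy, for all $m\ge0$ and $n\ge1$,*

$$\sum_{N=m}^\infty R_n(N)\le\sum_{t=1}^n\kappa_t(m). \tag{4.3}$$

*Under Condition E,*

$$\sum_{N=m}^\infty L(N)\le\sum_{t=1}^\infty\kappa_t(m). \tag{4.4}$$

*Under Condition B,*

$$\sum_{N=m}^\infty \ell(N)\le K(m),\qquad\text{and}\qquad \bar\ell(N)\le\frac{K(m)}{N-m+1}\quad\text{for }N\ge m. \tag{4.5}$$

*If Condition B holds and $K(m)<\infty$ for some $m$, then $N\ell(N)\to0$.*

The value of capital can be bounded without knowing the limit process.

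**Proposition 4.1 (Bound by Pure Accumulation):** *Let $\{k_s^t\}_{s\ge t}$ be the pure accumulation process from the stock $y_t[m]$ at date $t$. Then*

$$\kappa_t(m)\le\sum_{s=t}^\infty E\big[u_s(k_s-k_s^t)-u_s(0)\big].$$

**Remark:** Suppose that $u_t=\delta^tu$, where $0<\delta\le1$ and $u$ is Hölder continuous at zero. Suppose also that $E(k_s-k_s^t)\le C\theta^{s-t}$ for all $s\ge t\ge1$, where $0<\theta<1$. Jensen's inequality then gives $\kappa_t(m)\le\delta^tC'$, where

$$C'=\sum_{j\ge0}[u(C\theta^j)-u(0)]<\infty.$$

For $\delta=1$, it follows that $K(m)$ is finite. For $\delta<1$, under Condition E, Corollary 3.1 and (4.4) give

$$(1-\delta)L(N)\le \frac{C'}{N-m+1}.$$

The usual bound on this quantity is a multiple of $\delta^{N+1}$, which does not become small until $N$ is of order $1/(1-\delta)$.

We next show that (1.1) cannot be strengthened.

**Theorem 4.2 (Every Positive Loss Sequence Occurs):** *Let $\lambda_0\ge\lambda_1\ge\cdots$ be strictly positive numbers with finite sum $\Lambda$. There is a deterministic economy with bounded stocks and time-invariant utility and production functions in which*

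$$\ell(N)=\bar\ell(N)=\lambda_N\quad\text{for all }N,\qquad K(0)=\Lambda.$$

*If $\lambda_{N-1}/\lambda_N$ is nonincreasing in $N$, the production function can be taken concave.*

So far we have held the planning rule fixed. We now restrict only the planner's information. A process has *$N$ periods of foresight* if it satisfies (2.1) and each $x_t$ is $F_{t+N}$-measurable. Let $V_n(N)$ be the supremum of $U_n$ over these processes. Such a planner may use the law of the shocks and all future utility and production functions.

Each realization of the shocks defines a deterministic economy, whose quantities we mark with a hat. Thus $E\hat W_0^n(y_0)$ is the expected utility attainable with perfect foresight. Put

$$\varphi(N)=\liminf_{n\to\infty}\frac{E\hat W_0^n(y_0)-V_n(N)}n,\qquad \hat K(m)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE\hat\kappa_t(m).$$

**Theorem 4.3 (The Cost of Limited Foresight):**

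*(i) Under Condition B, $\varphi$ is nonnegative and nonincreasing, and $\sum_{N\ge m}\varphi(N)\le\hat K(m)$ for every $m$.*

*(ii) Let $\lambda_0\ge\lambda_1\ge\dots\ge0$ and $\sum_N\lambda_N<C<\infty$. There is an economy with bounded stocks, linear utility, concave time-dependent production functions, and independent, identically distributed two-valued shocks, in which $\hat K(0)\le C$ and $\varphi(N)=\lambda_N$ for all $N$.*

The bound in (i) is achieved by rolling plans that use only the next $N$ shocks and ignore their law. By (ii), its constant cannot be lowered for any rule with the same foresight.

## 5. Proofs

For $t\le T$, let

$$D_t^T=W_t^T-W_t^{T-1}.$$

This is the value at date $t$ of adding date $T$ to the plan. By Lemma A.1 of the appendix, $D_t^T$ is nondecreasing in the stock, and $g_t^T(y)$ is nondecreasing in both $y$ and $T$. Induction on the date gives

$$\sigma\le\tau\ \Longrightarrow\ x[\sigma]\le x[\tau],\qquad\text{and}\qquad y_t[m]\le y_t^{t+m}\le\tilde y_t. \tag{5.1}$$

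Since $W_t^T=D_t^t+\dots+D_t^T$, we have

$$\kappa_t(m)=\sum_{N=0}^\infty E\big[D_t^{t+N}(\tilde y_t)-D_t^{t+N}(y_t[m])\big], \tag{5.2}$$

and every term of this series is nonnegative. Each term is finite, because $k_t$ is bounded for each $t$.

**Proof of Theorem 3.1:**

*Claim:* For every schedule $\tau$ and every feasible process $x$,

$$U_n(x)+EW_{n+1}^{\tau_n}(y_{n+1})\le W_0^{\tau_0}(y_0)+\sum_{t=1}^nE\big[(W_t^{\tau_t}-W_t^{\tau_{t-1}})(y_t)\big], \tag{5.3}$$

with equality when $x=x[\tau]$.

*Proof of the Claim:* By (2.2),

$$Eu_t(c_t)\le EW_t^{\tau_t}(y_t)-EW_{t+1}^{\tau_t}(y_{t+1}),$$

with equality for the rolling process. Summing over $t=0,\dots,n$ proves the claim.

Now let $\tau$ and $x$ be as in the theorem. Each function $W_t^{\tau_t}-W_t^{\tau_{t-1}}$ is a sum, possibly empty, of functions $D_t^T$, and is therefore nondecreasing. Also $y_t\le y_t[\tau]$. So the right side of (5.3) is no larger for $x$ than for $x[\tau]$, and

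$$U_n(x)+EW_{n+1}^{\tau_n}(y_{n+1})\le U_n(x[\tau])+EW_{n+1}^{\tau_n}(y_{n+1}[\tau]).$$

The left side is at least $U_{\tau_n}(x)$, by repeated use of (2.2). The last term on the right is the expected utility of a feasible continuation, so it is at most $\sum_{t=n+1}^{\tau_n}Eu_t(k_t)$. This proves (3.1).

Inequality (3.1) can be rewritten as $A_n(x[\tau])\le A_{\tau_n}(x)$. Letting $n\to\infty$ gives the last assertion. Q.E.D.

**Proof of Corollary 3.1:**

Let $N'\le N$. By (5.1), Theorem 3.1 applies with $\tau_t=t+N$ and $x=x[N']$. Under Condition E, this gives $L(N)\le L(N')$. Under Condition B, (3.1) and the nonnegativity of utility give

$$\rho_n(N)\le\rho_n(N')+N\bar u. \tag{5.4}$$

Divide by $n$ and take lower and upper limits. Q.E.D.

**Proof of Theorem 3.2:**

*Sufficiency.* By (i) and (5.1), $y_t[\sigma]\le y_t[\tau]$, with equality for $t\le t_0$. In (5.3), the terms with $t\le t_0$ are therefore the same for $x[\sigma]$ as for $x[\tau]$. By (ii), the remaining terms are nondecreasing in the stock. The rest of the proof of Theorem 3.1 applies unchanged.

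*Necessity.* We construct deterministic economies with finitely many nonzero utility functions, so that Condition E holds. Three of them involve an abandoned project, a device familiar from time-inconsistent planning (see Kleinberg and Oren, 2014).

Each example starts at a date $t$ with a prescribed stock. If $t>0$, this is arranged by making $f_{t-1}$ constant. Utility functions that are not specified are zero, and production functions that are not specified are the identity.

A *cake economy* has $y_t=1$ and $u_s(c)=w_sc$. Its planner of date $s$ invests everything if some later weight within his horizon exceeds $w_s$, and otherwise invests nothing.

Suppose first that $\sigma_t>\tau_t$ for some $t$, and put $T=\tau_t+1$. Take the cake economy with

$$w_t=1,\qquad w_s=\frac{s-t}{T-t}\quad(t<s<T),\qquad w_T=2.$$

Total utility is 1 under $\tau$ and 2 under $\sigma$. Hence (i) is necessary.

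Suppose next that (i) holds and (ii) fails. Put $t=t_0$ and $T=\tau_t$, so that $T>\sigma_t$. Choose $j\ge t$ with $\tau_{j+1}<\tau_j$, and put $Q=\tau_j$. There are three cases.

*Case 1: $\tau_{j+1}<T$.* Take the cake economy with $w_t=1$ and $w_T=2$. Total utility under $\sigma$ is 1. Under $\tau$, planner $t$ invests everything and planner $j+1$ invests nothing, so total utility is 0.

In the remaining cases $T\le\tau_{j+1}<Q$, and hence $j>t$.

*Case 2: $T\le j$.* Take the cake economy with

$$w_t=1,\qquad w_s=\frac{s-t}{T-t-\frac12}\quad(t<s\le j),\qquad w_Q=2w_j.$$

Under $\sigma$, planner $t$ consumes everything and obtains 1. Under $\tau$, planners $t,\dots,j$ invest everything. Planner $j+1$ sees only zero weights and invests nothing, so total utility is 0.

*Case 3: $j<T\le\tau_{j+1}$.* Let $y_t=5$, $f_t(x)=10(x-4.8)^+$, and $f_{Q-1}(x)=(x-1)^+$. Let

$$u_t(c)=c,\qquad u_s(c)=\frac{2(s-t)}{j-t}\,c\quad(t<s\le j),\qquad u_T(c)=4\min\{c,1\},\qquad u_Q(c)=10c.$$

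Passing on a stock $z\in(0,2]$ costs planner $t$ the amount $4.8+z/10$. With terminal date $\sigma_t$, that stock is worth at most 4. So under $\sigma$ he invests nothing, and total utility is 5.

With terminal date $T$, the stock is worth $4\min\{z,1\}+2(z-1)^+$, and he chooses $z=2$. Under $\tau$, the planners strictly between $t$ and $j$ pass on the whole stock, because the weights increase. Planner $j$ maximizes

$$2c_j+4\min\{c_T,1\}+10(1-c_j-c_T)^+\quad\text{subject to}\quad c_j+c_T\le2,$$

and so chooses $c_j=0$. Planner $j+1$ does not see date $Q$ and invests at most 1. Nothing is then available at date $Q$, and total utility is at most 4.

In each case $L(\tau)>L(\sigma)$. Q.E.D.

**Proof of Theorem 4.1:**

For $\tau_t=t+N$, the equality case of (5.3) reads

$$U_n(x[N])+EW_{n+1}^{n+N}(y_{n+1}[N])=W_0^N(y_0)+\sum_{t=1}^nED_t^{t+N}(y_t[N]).$$

We also have $W_0^{n+N}=W_0^N+\sum_{t=1}^nD_0^{t+N}$. Subtracting,

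$$R_n(N)=\sum_{t=1}^n\Big\{D_0^{t+N}(y_0)-ED_t^{t+N}(y_t[N])\Big\}. \tag{5.5}$$

Apply Lemma A.1(c) repeatedly along $x^T$, and then use $y_t^T\le\tilde y_t$. For $t\le T$, this gives

$$D_0^T(y_0)\le ED_t^T(y_t^T)\le ED_t^T(\tilde y_t).$$

For $N\ge m$ we have $y_t[N]\ge y_t[m]$. Therefore (5.5) yields

$$R_n(N)\le\sum_{t=1}^nE\big[D_t^{t+N}(\tilde y_t)-D_t^{t+N}(y_t[m])\big].$$

Summing over $N\ge m$ and using (5.2) proves (4.3).

Assume Condition E. Bounding the last expectation in (4.2) by $\sum_{t=n+1}^{n+N}Eu_t(k_t)$ gives

$$R_n(N)\ge A_n(x[N])-\min_xA_{n+N}(x)\ge A_n(x[N])-\alpha.$$

Sum over $m\le N\le M$ and use (4.3). Letting first $n$ and then $M$ tend to infinity proves (4.4).

Assume Condition B. Both $W_0^{n+N}(y_0)-W_0^n(y_0)$ and the last expectation in (4.2) lie between 0 and $\sum_{t=n+1}^{n+N}Eu_t(k_t)$. Thus

$$|R_n(N)-\rho_n(N)|\le\sum_{t=n+1}^{n+N}Eu_t(k_t)\le N\bar u. \tag{5.6}$$

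By (4.3), for every $M\ge m$,

$$\limsup_{n\to\infty}\frac1n\sum_{N=m}^M\rho_n(N)\le K(m).$$

It follows that $\sum_{N=m}^M\ell(N)\le K(m)$. Together with (5.4), it also gives $(M-m+1)\bar\ell(M)\le K(m)$. This proves (4.5). The last assertion holds because a nonnegative, nonincreasing, summable sequence is $o(1/N)$. Q.E.D.

**Proof of Proposition 4.1:**

Fix $T\ge t$. Let $(x'_s,c'_s,y'_s)$ be generated by the policies $g_s^T$ from the stock $\tilde y_t$ at date $t$. Starting from the smaller stock $y_t=y_t[m]$, define a feasible continuation by $x_s=\min\{y_s,x'_s\}$.

By induction, $y_s\le y'_s$, and $y_s$ equals either $k_s^t$ or $y'_s$. Since $c_s=(y_s-x'_s)^+$ and $y'_s\le k_s$,

$$0\le c'_s-c_s\le y'_s-y_s\le k_s-k_s^t.$$

By (U), $u_s(c'_s)-u_s(c_s)\le u_s(k_s-k_s^t)-u_s(0)$. The primed process has expected utility $EW_t^T(\tilde y_t)$, and the other has expected utility at most $EW_t^T(y_t[m])$. Sum over $s$, take expectations, and let $T\to\infty$. Q.E.D.

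**Proof of Theorem 4.2:**

Put $a_0=0$, $a_N=\lambda_1+\dots+\lambda_N$, and $a=\lim_N a_N=\Lambda-\lambda_0$. Define $\pi$ on $[0,a]$ by $\pi(a_N)=\Lambda-\lambda_N$ and $\pi(a)=\Lambda$, with linear interpolation between consecutive points $a_N$. This function is continuous and nondecreasing. Let

$$u(c)=\min\{c,\Lambda\},\qquad f(x)=\begin{cases}x+\pi(x),&x\le a,\\ a+\Lambda,&x\ge a,\end{cases}\qquad y_0=a+\Lambda.$$

Then $f(0)=a$, so every attainable stock lies in $[a,a+\Lambda]$. Also $f(a_N)=\Lambda+a_{N-1}$ for $N\ge1$. Write $v_N=W_t^{t+N}$ and $g_N=g_t^{t+N}$, which do not depend on $t$.

*Claim:* For $y\ge a$,

$$v_N(y)=N\Lambda+\min\{y-a_N,\Lambda\}.$$

Moreover, $x=g_N(y)$ satisfies $x\le a_N$ and $\pi(x)=\Lambda-\lambda_N$. If $y\le\Lambda+a_N$, it also satisfies $y-x\le\Lambda$.

*Proof of the Claim:* For $N=0$ we have $v_0=u$ and $g_0=0$, and the claim holds. Let $N\ge1$, and assume the claim for $N-1$. The planner maximizes

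$$\min\{y-x,\Lambda\}+(N-1)\Lambda+\min\{f(x)-a_{N-1},\Lambda\}.$$

For $x\ge a_N$ the last term equals $\Lambda$, so the objective is nonincreasing there. For $x\le a_N$ the objective equals

$$\min\{y,\Lambda+x\}+\pi(x)+(N-1)\Lambda-a_{N-1},$$

and its first two terms are both nondecreasing in $x$. The point $a_N\le y$ is therefore a maximizer, which gives the formula for $v_N$.

The smallest maximizer $x$ is at most $a_N$. It must have $\pi(x)=\pi(a_N)$ and $\min\{y,\Lambda+x\}=\min\{y,\Lambda+a_N\}$. When $y\le\Lambda+a_N$, the second equation implies $y\le\Lambda+x$. This proves the claim.

Along $x[N]$, for $t\ge1$, we have $y_t\le f(a_N)\le\Lambda+a_N$. By the claim, $c_t\le\Lambda$, and so

$$u(c_t)=f(x_{t-1})-x_t=\Lambda-\lambda_N+x_{t-1}-x_t.$$

Hence $U_n(x[N])=n(\Lambda-\lambda_N)+O(1)$. Since $W_0^n(y_0)=(n+1)\Lambda$, we obtain $\ell(N)=\bar\ell(N)=\lambda_N$.

Pure accumulation from $y_t[0]=a$ reaches $a+\Lambda$ in one period, and $k_s=a+\Lambda$ for all $s$. Proposition 4.1 therefore gives $K(0)\le\Lambda$, and (4.5) gives the reverse inequality.

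Finally, $f$ has slope $\lambda_{N-1}/\lambda_N$ on $[a_{N-1},a_N]$ and slope zero beyond $a$. It is concave if these ratios are nonincreasing. Q.E.D.

**Proof of Theorem 4.3:**

*Part (i).* Nonnegativity and monotonicity follow from the definitions. In the deterministic economy defined by a realization of the shocks, $\hat x_t[N]$ is a Borel function of $r_1,\dots,r_{t+N}$. The process $\hat x[N]$ therefore has $N$ periods of foresight, and

$$E\hat W_0^n(y_0)-V_n(N)\le E\hat\rho_n(N)\le E\hat R_n(N)+N\bar u.$$

The second step integrates the first inequality of (5.6), which holds for each realization. Now apply (4.3) to each realization and integrate. Sum over $m\le N\le M$, divide by $n$, and let first $n$ and then $M$ tend to infinity.

*Part (ii).* By rescaling utility we may assume $C=1$. Choose $\varepsilon\in(0,\frac12)$ with $\sum_N\lambda_N\le1-2\varepsilon$. For $d\ge1$, let

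$$q_d=\frac{\lambda_{d-1}-\lambda_d}{1-2\varepsilon}.$$

Then $\sum_{d\ge1} d\,q_d=\sum_N\lambda_N/(1-2\varepsilon)\le1$. Put $q_0=1-\sum_{d\ge1} d\,q_d$.

We divide time into consecutive blocks, each of which is either *idle*, of length 1, or a *project*, of some length $d\ge1$. We require, for every $N$, that

$$\frac1n\,\#\{\text{projects of length greater than }N\text{ completed by date }n\}\longrightarrow\sum_{d>N}q_d=\frac{\lambda_N}{1-2\varepsilon}. \tag{5.7}$$

To see that this is possible, draw the block types independently with probabilities $q_d/Z$, where $Z=\sum_{d\ge0}q_d$ and type 0 is idle. The mean length of a block is $1/Z$, so (5.7) holds almost surely by the strong law of large numbers. Fix one such division. It is part of the technology and is not random.

Let $u_t(c)=c$ and $y_0=1$. Let the shocks be independent, equal to 1 with probability $\varepsilon$ and to 0 otherwise. Put $\gamma=(1-\varepsilon)/\varepsilon>1$. For a block running from date $t$ to date $t+d$, define production as follows.

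- If the block is idle, $f_t\equiv1$.
- For a project with $d=1$, $f_t(x,r)=1+r\gamma\min\{x,1\}$.
- For a project with $d\ge2$, $f_t(x,r)=\varepsilon\min\{x,1\}$, then $f_s(x,r)=x$ for $t<s<t+d-1$, and finally $f_{t+d-1}(x,r)=1+r\gamma\min\{x/\varepsilon,1\}$.

All stocks are at most $1+\gamma$, and every block starts with a stock of at least 1. Define the *surplus* of a block by

$$S=-x_t+\sum_{t<s<t+d}c_s+(y_{t+d}-1).$$

Up to a uniformly bounded error, consumption through date $n$ equals the number of completed blocks plus the sum of their surpluses. The largest surplus of an idle block is zero. For a project, write $\xi=\min\{x_t,1\}$ and $r=r_{t+d}$. Then

$$S\le\xi\,\big(\max\{\varepsilon,r\gamma\}-1\big).$$

If $N<d$, then $\xi$ is independent of $r$, and $E\max\{\varepsilon,r\gamma\}=1-\varepsilon^2<1$. The largest expected surplus is then zero, attained by investing nothing.

If $N\ge d$, or if foresight is perfect, then $r$ is known at date $t$. The largest surplus is $r(\gamma-1)$, attained by carrying out the project in full exactly when $r=1$. Its expectation is $1-2\varepsilon$.

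These choices can be made separately in each block. By (5.7), $\varphi(N)=\lambda_N$.

It remains to bound $\hat K(0)$. At the start of a block, stock in excess of 1 is worth exactly its consumption value, because investment above 1 is useless. Consider a date $s$ of a project, with $t<s\le t+d$.

- If $s=t+d$, any attainable stock exceeds $y_s[0]=1$ by at most $r\gamma$.
- If $s<t+d$, any attainable stock exceeds $y_s[0]=0$ by at most $\varepsilon$. Each unit can be consumed, or converted into $r\gamma/\varepsilon$ units at date $t+d$.

In both cases $\hat\kappa_s(0)\le\max\{\varepsilon,r\gamma\}$, whose expectation is less than 1. At the end of an idle block, $\hat\kappa_s(0)=0$. Hence $\hat K(0)\le1$. Q.E.D.

## 6. Appendix

Part (a) of the following lemma is essentially Theorem 3.2 and Corollary 3.3 of Mitra and Nyarko (1991). We include a direct proof, which also gives the other two parts.

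**Lemma A.1:** *For every history and all $t\le T$:*

*(a) $g_t^T(y)$ is nondecreasing in $y$ and in $T$;*

*(b) $D_t^T(y)$ is nondecreasing in $y$;*

*(c) if $t<T$, then $D_t^T(y)\le E\big[D_{t+1}^T\big(f_t(g_t^T(y),r_{t+1})\big)\mid h_t\big]$.*

*Proof:* Write $u=u_t$, and let $H_t^T(x)$ be the conditional expectation in (2.2). Concavity of $u$ gives

$$u(y-x')-u(y-x)\ge u(y'-x')-u(y'-x)\qquad\text{for }x'\le x\le y\le y'. \tag{6.1}$$

We prove (b) by backward induction on $t$. It holds for $t=T$, since $D_T^T=u_T$. Let $t<T$. By the induction hypothesis and (T), the function

$$\Delta(x)=H_t^T(x)-H_t^{T-1}(x)=E\big[D_{t+1}^T(f_t(x,r_{t+1}))\mid h_t\big]$$

is nondecreasing. Let $y\le y'$, $x=g_t^T(y)$ and $x'=g_t^{T-1}(y')$. Invest $\max\{x,x'\}$ in the problem defining $W_t^T(y')$, and $\min\{x,x'\}$ in the problem defining $W_t^{T-1}(y)$. Both choices are feasible.

Subtract $W_t^T(y)+W_t^{T-1}(y')$ from the sum of the two resulting payoffs. If $x\le x'$, the difference is $\Delta(x')-\Delta(x)\ge0$. If $x>x'$, it is the left side of (6.1) minus the right side, which is again nonnegative. Therefore

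$$W_t^T(y')+W_t^{T-1}(y)\ge W_t^T(y)+W_t^{T-1}(y'),$$

which is (b).

For (c), the choice $x=g_t^T(y)$ is feasible when the terminal date is $T-1$. Hence $D_t^T(y)\le\Delta(x)$.

For (a), let $y\le y'$ and $T\le T'$, and put $x=g_t^T(y)$ and $x'=g_t^{T'}(y')$. By (b), $H_t^{T'}-H_t^T$ is nondecreasing. If $x'<x$, this fact and (6.1) give

$$[u(y-x')+H_t^T(x')]-[u(y-x)+H_t^T(x)]\ \ge\ [u(y'-x')+H_t^{T'}(x')]-[u(y'-x)+H_t^{T'}(x)]\ \ge\ 0.$$

Then $x'$ would be a maximizer for $(y,T)$ that is smaller than $x$, a contradiction. Q.E.D.

**Example A.1 (Concavity of Utility Cannot Be Dropped):** Let $u_t(c)=c^2$, $f_t(x)=\min\{1+x,2\}$ and $y_0=1$. Investment above 1 is never optimal. The values of any two attainable stocks differ by at most 3, whatever the horizon.

A planner with stock $y\in\{1,2\}$ and horizon $N$ maximizes

$$\sum_{s=0}^N(1+x_{s-1}-x_s)^2,\qquad\text{where }x_{-1}=y-1\text{ and }x_N=0.$$

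This is strictly convex in $(x_0,\dots,x_{N-1})\in[0,1]^N$, so every maximizer consists of zeros and ones. For such a sequence, the objective equals $N+1+2x_{-1}$ plus the number of changes of value in $x_{-1},\dots,x_N$.

If $N$ is even and $y=1$, the largest possible number of changes is $N$, and it can be attained with $x_0=0$. The rolling process then stays at $y=1$ and yields utility 1 in each period.

If $N$ is odd, the smallest optimal investment is 1 at $y=1$ and 0 at $y=2$. Utility then alternates between 0 and 4.

Since $W_0^n(1)/n\to2$, the average loss is 1 for even $N$ and 0 for odd $N$. It is neither monotone nor summable.
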